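# Embedding, Sketching and Communication Complexity of the Variation of Information

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Rand Index* (RI) and the *Variation of Information* (VI) are two standard measures for comparing partitions of $N$ objects. The Rand distance is a Hamming distance, so it can be represented by feature vectors and estimated from very short summaries. VI has no exact representation of this kind. How well it can be approximated has remained open.

We answer this question in three models. First, for $1\le\beta\le2$, the generalized VI of order $\beta$ has optimal $\ell_1$ distortion $\Theta(\min\{1/(\beta-1),\log N\})$. In particular, the distortion of VI is $\Theta(\log N)$. Second, estimating VI within a fixed factor $D\ge1$ and a fixed additive error takes sketches of $N^{1/D+o(1)}$ bits. Third, if the holders of the two partitions may interact, the cost is $N^{1/(2D)+o(1)}$ bits. In each model we prove both the upper and the lower bound.

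As a consequence, estimating the mutual information of two $k$-valued variables observed by different parties costs $k^{1+o(1)}$ bits, even with unlimited samples and unlimited rounds.

**Keywords:** Variation of Information, Rand Index, Mutual Information, Metric Embedding, Distributed Estimation

## 1. Introduction

Partitions are compared in cluster validation, in consensus clustering and in feature selection, where each categorical feature partitions the sample. Often the two partitions are not available together. A collection of clusterings may be stored as feature vectors or short summaries. Two features of the same individuals may belong to different organizations. One then needs to know which comparison measures can still be computed, and at what cost.

Pair-counting and information-theoretic measures look alike in this respect, since the Rand distance is VI with Shannon entropy replaced by quadratic entropy. Two examples indicate why they nevertheless behave differently.

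### 1.1 Example 1 – A short summary for RI

Draw $O(1/\varepsilon^2)$ random pairs of objects. For each partition, record one bit per pair, saying whether the pair lies in one cluster. The fraction of bits on which two records agree estimates RI within $\varepsilon$. The length of the record does not depend on $N$ or on the number of clusters.

### 1.2 Example 2 – Equal RI, different VI

Let $k=9191$ and $N=k^2$, and consider two circulant $k\times k$ contingency tables. In the first, the nonzero entries of each row are $101$ copies of $91$. In the second, they are one copy of $910$ and $8281$ copies of $1$.

The marginals agree, and $101\cdot91^2=910^2+8281$, so the tables have exactly the same RI. Their VI values are about $9.23$ and $16.90$ nats, out of a possible $18.25$. In the second table, a tenth of the objects supply almost all the co-clustered pairs and hide the dispersion of the rest.

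The same device can conceal VI from counts of triples, quadruples and so on. Our main step is to prove that it also conceals VI from *every* protocol that uses too little communication. Our contributions are:

1. We determine the $\ell_1$ distortion of all the Havrda–Charvát distances between VI and the Rand distance, up to absolute constants (Theorem 1).
2. We determine the exponent of the sketching complexity and of the interactive communication complexity of VI, for every fixed approximation factor (Theorem 4).
3. We obtain tight exponents for estimating mutual information, both between partitions and from samples, and lower bounds for normalized mutual information (Corollaries 1 and 2).

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 treats embeddings, and Section 5 treats sketches and communication. Section 6 concludes. All proofs are in Appendix A.

## 2. Related Work

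We group earlier work into four categories.

**Generalized entropies.** VI was introduced as a clustering metric by Meilă [20]. Simovici [23] extended it to the Havrda–Charvát entropies [12]. We use the power-sum form of this extension, and its identity with the Rand distance at order two, as given by Lei et al. [18, Section 6.1].

**Geometry of information distances.** Jakobsen [16] showed that mutual information matrices need not be positive semidefinite. This rules out an isometric embedding of VI into $\ell_1$. Hutter [14] proved isometric non-embeddability results for algorithmic information distance, and Hou [13] studied its non-Euclidean powers. We are not aware of an earlier determination of the distortion as a function of $N$. Our embedding result combines min-wise hashing [4], the spectrum of the bilinear forms graph [5] and the expander argument of [19].

**Sketching and distributed estimation.** The question of which distances can be sketched has been studied for information divergences [10] and for norms [2]. VI between partitions belongs to neither class. Mutual information has small-space additive approximations in streams where both labels of an object arrive together [15].

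When the labels are held by different parties, earlier work treats testing against independence [1, 3] and estimating correlations [11]. Nearly linear one-way lower bounds are known for the related hidden hypermatching problem [25], which is easy once interaction is allowed. To our knowledge, the exponents for estimating VI or mutual information were not known in either model.

**Lower bound techniques.** Moment matching is a standard method for sample complexity lower bounds [22, 24, 26], and Lemma 1 is a construction of that kind. Lemma 3 is a Fourier growth bound for protocols. Such bounds are known for unbiased bits [7, 8], but we need one for very sparse bits.

Its proof uses a density-restoring refinement in the style of [9], together with a level-$d$ inequality of the type proved for global functions in [17]. We prove the version of the inequality that we need. Fei, Minzer and Wang [6] combined these two tools to obtain streaming lower bounds. The additional ingredient here is a hybrid argument that changes one planted cell at a time and preserves both marginals. It carries moment matching over to interactive protocols.

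## 3. Notation and Definitions

### 3.1 Notation

Let $U,V$ be partitions of $N\ge2$ objects. For an object $o$, let $U_o$ and $V_o$ be its clusters, and put
$$a(o)=|U_o|,\quad b(o)=|V_o|,\quad m(o)=|U_o\cap V_o|,\quad J(o)=\frac{m(o)}{a(o)+b(o)-m(o)}.$$
We often omit the argument $o$.

Shannon entropies $H$ are in nats and refer to a uniformly random object. Write
$$MI=H(U)+H(V)-H(U,V),\qquad NMI=\frac{2\,MI}{H(U)+H(V)}.$$
Then
$$VI(U,V)=2H(U,V)-H(U)-H(V)=\mathbb E_o\,\ell(o),\qquad \ell=\ln\frac{ab}{m^2}. \tag{1}$$

Let $n_{ij}$ be the contingency table, with row sums $a_i$ and column sums $b_j$. We have
$$\mathbb E_o\,e^{\ell}\le\mathbb E_o\frac{ab}{m}\le\frac1N\sum_{i,j}a_ib_j=N. \tag{2}$$
In particular, $VI\le\ln N$.

For $\beta>1$, the generalized VI is [18, 23]
$$VI_\beta(U,V)=\frac{\sum_ia_i^\beta+\sum_jb_j^\beta-2\sum_{i,j}n_{ij}^\beta}{N^\beta(1-2^{1-\beta})}. \tag{3}$$
We set $VI_1=VI$. At order two, $VI_2=\frac{2(N-1)}N(1-RI)$.

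### 3.2 Definitions

**Definition 1.** The *distortion* $c_1(\beta,N)$ is the least $C$ for which some map $\Phi$ from partitions into $\ell_1$ satisfies
$$VI_\beta(U,V)\le\|\Phi(U)-\Phi(V)\|_1\le C\cdot VI_\beta(U,V)\quad\text{for all }U,V.$$

**Definition 2.** A *$(D,\varepsilon)$-estimate* of VI is a number $E$ with $VI/D-\varepsilon\le E\le VI+\varepsilon$.

**Definition 3.** Alice holds $U$, Bob holds $V$, and all parties share random bits.

1. In a *sketching protocol*, Alice and Bob each send one message to a referee, who answers.
2. In a *one-way protocol*, Alice sends one message to Bob, who answers.
3. In an *interactive protocol*, they exchange any number of messages, and the transcript determines the answer.

The *cost* is the worst-case number of bits sent. The answer must be correct with probability at least $2/3$ on every input.

Bob can play the referee, so one-way lower bounds also apply to sketches.

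## 4. Embedding the Generalized Variation of Information

Our first theorem describes how the Hamming structure of the Rand distance is lost as the order decreases to one. We read $1/0$ as $\infty$.

**Theorem 1.** *There is an absolute constant $c>0$ such that, for all $N\ge2$ and $1\le\beta\le2$,*
$$c\,\min\Big\{\frac1{\beta-1},\ln N\Big\}\le c_1(\beta,N)\le6\min\Big\{\frac1{\beta-1},\,1+\ln N\Big\}.$$

Thus every fixed order in $(1,2]$ has bounded distortion, while VI does not. This does not yet exclude short sketches, because a sketch need not come from an embedding. We consider general protocols next.

## 5. Sketching and Communication

### 5.1 Upper Bounds

The function $\ell$ is expensive to evaluate only where it is large. Truncating it gives the following trade-off.

**Theorem 2.** *Fix $D\ge1$ and $0<\varepsilon<1$. A $(D,\varepsilon)$-estimate of VI can be computed*

1. *by a sketching protocol of cost $O(N^{1/D}\log^4N)$;*
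2. *by an interactive protocol of cost $O(N^{1/(2D)}\log^4N)$.*

### 5.2 Lower Bounds

The first lemma extends Example 2. It gives two laws for cell weights that have the same power sums of orders $2,\dots,t$ but very different total mass.

**Lemma 1.** *For every integer $t\ge2$ and every $\eta>0$, there are distributions $\mu_0,\mu_1$ on $[0,1]$ with equal moments of orders $2,\dots,t$, whose means satisfy $\bar\mu_1>0$ and $\bar\mu_0\le\eta\bar\mu_1$.*

The next two lemmas show that a cheap protocol is insensitive to the higher moments. Let $x,y\in\{0,1\}^n$ consist of mutually independent bits with
$$\Pr[x_i=1]=p,\qquad\Pr[y_i=1]=q,\qquad 0<p,q\le\tfrac12.$$
Put $\varphi_i=(x_i-p)/p$ and $\psi_i=(y_i-q)/q$. A set as a subscript denotes a product, as in $x_I=\prod_{i\in I}x_i$. The constants $C_d$ and $C_t$ depend only on their subscripts and may change between occurrences.

**Lemma 2.** *Let $r\ge\max\{2,\ln n\}$. Suppose $f:\{0,1\}^n\to[0,2^r]$ satisfies $\mathbb E[fx_I]\le(16p)^{|I|}$ for every $I\subseteq[n]$, including $I=\emptyset$. Then, for every $d\ge0$,*
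$$\sum_{|S|=d}\big(\mathbb E[f\varphi_S]\big)^2\le C_d\,(r/p)^d.$$

For a deterministic protocol with output $\Pi(x,y)\in\{0,1\}$, define
$$W_t=\sum_{|S|=t}\mathbb E\big[\Pi(x,y)\,\varphi_S\psi_S\big].$$
This is the coefficient of $\rho^t$ in the acceptance probability when the input law is multiplied by the density $\prod_i(1+\rho\varphi_i\psi_i)$.

**Lemma 3.** *Let $n\le N$, $1/N\le q\le p\le1/2$ and $t\ge1$. Suppose $\Pi$ has cost at most $s$, and put $L=s+3t\log_2N$.*

1. *If $\Pi$ is interactive, then $|W_t|\le C_t\,(L/q)^t$.*
2. *If $\Pi$ is one-way from the holder of $x$, then $|W_t|\le C_t\big(L/p+\sqrt{L/(pq)}\big)^t$.*

Together these lemmas give the central result.

**Theorem 3.** *Fix $0<\alpha<1$ and $0<\delta<\frac12\min\{\alpha,1-\alpha\}$. Consider the problem of distinguishing*
$$VI\le(\alpha+\delta)\ln N\qquad\text{from}\qquad VI\ge(1-\delta)\ln N,$$
*under the promise $(1-\delta)\ln N\le H(U)+H(V)\le\ln N$. For all large $N$:*

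1. *every interactive protocol has cost greater than $N^{\alpha/2-\delta}$, even if both partitions have at most $\lceil\sqrt N\rceil$ clusters;*
2. *every one-way protocol has cost greater than $N^{\alpha-2\delta}$.*

### 5.3 Exact Exponents

Theorems 2 and 3 match.

**Theorem 4.** *Fix $D\ge1$ and $0<\varepsilon<1$. The least cost of a $(D,\varepsilon)$-estimate of VI is*

1. *$N^{1/D+o(1)}$ for sketching protocols and for one-way protocols;*
2. *$N^{1/(2D)+o(1)}$ for interactive protocols.*

Hence no constant factor can be achieved with subpolynomial communication, and interaction exactly halves the exponent. Since each party knows its own entropy, the result transfers to mutual information.

**Corollary 1.**

1. *Estimating $MI$ within a fixed $\varepsilon\in(0,1)$ costs $N^{1/2+o(1)}$ bits interactively and $N^{1+o(1)}$ bits by sketching.*
2. *For fixed $0<\lambda<1/4$, estimating $MI$ within $\lambda\ln N$ costs $N^{1/2-2\lambda+o(1)}$ bits interactively and $N^{1-4\lambda+o(1)}$ bits by sketching.*
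3. *For fixed $0<\lambda<1/2$, estimating $NMI$ within $\lambda$ costs at least $N^{1/2-\lambda-o(1)}$ bits interactively and at least $N^{1-2\lambda-o(1)}$ bits by sketching.*

The last result concerns the statistical version of the problem.

**Corollary 2.** *Alice and Bob observe the first and second coordinates, respectively, of independent samples from an unknown distribution on $[k]\times[k]$. Fix $0<\varepsilon<1$. Estimating its mutual information within $\varepsilon$ requires $k^{1-o(1)}$ bits of interactive communication, whatever the number of samples. With $k^3$ samples and $k$ large, $O(k\log^4k)$ bits suffice.*

## 6. Conclusions

RI and VI belong to one family of entropy distances, but their costs differ sharply.

| | Rand distance $1-RI$ | VI |
|---|---|---|
| Distortion in $\ell_1$ | $1$ | $\Theta(\log N)$ |
| Sketching, $(D,\varepsilon)$-estimate | $O(1)$ | $N^{1/D+o(1)}$ |
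| Interaction, $(D,\varepsilon)$-estimate | $O(1)$ | $N^{1/(2D)+o(1)}$ |

The communication results are for fixed $D$ and $\varepsilon$, and we have not determined the $N^{o(1)}$ factors. The lower bounds also apply to purely multiplicative approximation, whereas the protocols of Theorem 2 use the additive tolerance.

## Appendix A. Proofs

### Proof of Theorem 1

Put $\gamma=\beta-1\in[0,1]$. By (1) and (3), $VI_\beta$ equals $\sum_o\ell_\gamma(o)$ times a positive factor depending only on $\beta$ and $N$, where
$$\ell_\gamma=\int_m^az^{\gamma-1}dz+\int_m^bz^{\gamma-1}dz.$$

*Upper bound.* Let $w=a+b-m$, so that $J=m/w\ge1/N$. The integrand is nonincreasing, hence
$$w^\gamma(1-J)\le\ell_\gamma\le2w^\gamma\int_J^1z^{\gamma-1}dz\le2Mw^\gamma(1-J),\qquad M=\min\{1/\gamma,\,1+\ln N\}.$$
For the last step, the average of $z^{\gamma-1}$ over $[J,1]$ is at most its average over $[0,1]$, which is $1/\gamma$. It is also at most the average of $1/z$ over $[1/N,1]$, which is at most $1+\ln N$.

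Give $\Phi(U)$ one coordinate for each triple $(\pi,o,o')$, where $\pi$ is an ordering of the objects. Its value is $a(o)^\gamma/N!$ if $o'$ is the first element of $U_o$ under $\pi$, and zero otherwise. The first elements of $U_o$ and $V_o$ coincide for a fraction $J$ of the orderings. So the contribution of $o$ to $\|\Phi(U)-\Phi(V)\|_1$ is
$$J\,|a^\gamma-b^\gamma|+(1-J)(a^\gamma+b^\gamma).$$

We have $w^\gamma\le a^\gamma+b^\gamma\le2w^\gamma$ and $|a^\gamma-b^\gamma|\le w^\gamma(1-J^\gamma)\le w^\gamma(1-J)$. The contribution therefore lies between $w^\gamma(1-J)$ and $3w^\gamma(1-J)$. After rescaling, the distortion is at most $6M$.

*Lower bound.* Distortion is always at least one, so assume $N\ge16$ and put $d=\lfloor\log_4N\rfloor$. Identify $4^d$ of the objects with pairs $(x,y)\in\mathbb F_2^d\times\mathbb F_2^d$, and keep the others as singletons. For a $d\times d$ matrix $A$ over $\mathbb F_2$, let $U^A$ group the pairs by the value of $y+Ax$.

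These clusters have size $2^d$. The nonempty intersections between those of $U^A$ and $U^B$ have size $2^{d-\operatorname{rank}(A-B)}$. Thus $VI_\beta(U^A,U^B)$ is proportional to $h(\operatorname{rank}(A-B))$, where
$$h(j)=\int_0^{j\ln2}e^{-\gamma z}dz.$$

Let $A,B$ be uniform matrices and $u,v$ uniform vectors, all independent. The character indexed by a matrix $X\ne0$ satisfies $\mathbb E(-1)^{u^TXv}=2^{-\operatorname{rank}X}\le1/2$. By Parseval's identity, every Hilbert-valued map $G$ satisfies
$$\mathbb E\|G(A)-G(B)\|^2\le2\,\mathbb E\|G(A)-G(A+uv^T)\|^2.$$
Every finite $\ell_1$ metric is a squared Euclidean distance. Consequently,
$$\mathbb E\,h(\operatorname{rank}(A-B))\le2c_1(\beta,N)\,h(1)\le2c_1(\beta,N).$$

The expected number of nonzero vectors in the kernel of a uniform matrix is less than one. A matrix of rank at most $d-2$ has at least three. So the rank is at least $d-1$ with probability at least $2/3$. Finally, $h(d-1)\ge e^{-1}\min\{1/\gamma,(d-1)\ln2\}$. ∎

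### Proof of Theorem 2

Put $\eta=\varepsilon/3$, $\Lambda=\ln(N/\eta)$ and $\tau=\Lambda/D$. By (2), $\mathbb E(\ell-\Lambda)_+\le\mathbb Ee^{\ell-\Lambda}\le\eta$. Also $\min\{\ell,\tau\}\ge\min\{\ell,\Lambda\}/D$. Hence
$$VI/D-\eta\le\mathbb E\min\{\ell,\tau\}\le VI.$$
By Hoeffding's inequality, $O(\log^2N)$ shared random objects estimate the middle term within $\eta$ with probability $0.9$. It remains to compute $\min\{\ell(o),\tau\}$ within $\eta$ for each of these objects.

The parties send $a$ and $b$. They then perform independent trials with a success probability $\pi$, each costing $O(\log N)$ bits.

* *Sketching.* Each party sends the first element of its cluster under a shared random ordering. The trial succeeds if the two elements agree. Here $\pi=J\ge e^{-\ell}/2$ and $m=(a+b)\pi/(1+\pi)$. Put $\pi_0=e^{-\tau}/2$.
* *Interaction.* The party with the smaller cluster sends a uniform element of it. The trial succeeds if this element lies in the other cluster. Here $\pi=m/\min\{a,b\}\ge e^{-\ell/2}$. Put $\pi_0=e^{-\tau/2}$.

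In both cases, $\pi<\pi_0$ implies $\ell>\tau$.

Let $\hat\pi$ be the success frequency in $O(\pi_0^{-1}\log N)$ trials. By Chernoff's bound, the following holds with probability at least $1-1/N$. If $\pi\ge\pi_0/4$ then $|\ln(\hat\pi/\pi)|\le\eta/2$, and otherwise $\hat\pi<\pi_0/2$.

If $\hat\pi<\pi_0/2$, report $\tau$. This is exact, because then $\pi<\pi_0$. Otherwise, substituting $\hat\pi$ for $\pi$ gives $\ln m$ within $\eta/2$, and hence $\min\{\ell,\tau\}$ within $\eta$. A union bound over the sampled objects proves correctness. The total cost is $O(\pi_0^{-1}\log^4N)$. ∎

### Proof of Lemma 1

Let $z_i=i/t$ for $1\le i\le t-1$. For $z_0\in(0,1)$, the system
$$\sum_{i=1}^{t-1}c_iz_i^j=z_0^j\qquad(1\le j\le t-1)$$
has an invertible Vandermonde-type matrix. Its solution tends to zero with $z_0$. Choose $z_0$ so that $\sum_i|c_i|\le\eta$.

For a small $b>0$, let $\mu_0$ put mass $bc_i^+/z_i$ at $z_i$. Let $\mu_1$ put mass $b/z_0$ at $z_0$ and mass $bc_i^-/z_i$ at $z_i$. Both put their remaining mass at zero. Their moments of order $j+1$ differ by $b(z_0^j-\sum_ic_iz_i^j)=0$. Moreover, $\bar\mu_1\ge b$ and $\bar\mu_0\le\eta b$. ∎

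### Proof of Lemma 2

We use the following inequality of Pinelis [21, Theorem 4.1]. There is an absolute constant $C$ such that, for martingale differences $X_i$ in a Hilbert space and $r\ge2$,
$$\Big\|\sum_iX_i\Big\|_r\le C\sqrt r\,\Big\|\Big(\sum_i\mathbb E_{i-1}|X_i|^2\Big)^{1/2}\Big\|_r+Cr\,\big\|\max_i|X_i|\big\|_r. \tag{4}$$

*Step 1: a moment bound.* Let $g=\sum_{|S|=d}a_S\varphi_S$ have coefficients in a Hilbert space. Put $\sigma_j^2=\max_{|K|=j}\sum_{S\supseteq K}|a_S|^2$. We claim that
$$\|g\|_r\le C_d\sum_{j=0}^d(r/p)^{(d+j)/2}\sigma_j. \tag{5}$$

The case $d=0$ is immediate. For $d\ge1$, write $g=\sum_i\varphi_ig_i$ with $g_i=\sum_{\max S=i}a_S\varphi_{S\setminus\{i\}}$. The terms $\varphi_ig_i$ are martingale differences. Since $\mathbb E\varphi_i^2\le1/p$, $|\varphi_i|\le1/p$ and $n^{1/r}\le e$, inequality (4) gives
$$\|g\|_r\le C\sqrt{r/p}\;\|(g_1,\dots,g_n)\|_r+Ce\,(r/p)\max_i\|g_i\|_r.$$
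The vector $(g_1,\dots,g_n)$ is a Hilbert-valued form of degree $d-1$ whose $j$-th parameter is at most $\sigma_j$. The $j$-th parameter of each $g_i$ is at most $\sigma_{j+1}$. Induction proves (5).

*Step 2: the level inequality.* We induct on $d$. The case $d=0$ follows from $\mathbb Ef\le1$. Take $a_S=\mathbb E[f\varphi_S]$, so that the quantity to be bounded is $\sigma_0^2$.

Fix $K$ with $|K|=j\ge1$. For $z\in\{0,1\}^K$, let $f_z$ be the corresponding restriction of $f$, and let $K_1$ be the set of ones of $z$. For $I$ disjoint from $K$,
$$\mathbb E[f_zx_I]\le\frac{\mathbb E[fx_{I\cup K_1}]}{p^{|K_1|}(1-p)^{j-|K_1|}}\le16^j(16p)^{|I|}.$$
So $16^{-j}f_z$ satisfies the hypothesis of the lemma. For $T$ disjoint from $K$,
$$a_{K\cup T}=\sum_z\Pr[z]\,\varphi_K(z)\,\mathbb E[f_z\varphi_T],\qquad|\Pr[z]\,\varphi_K(z)|=(1-p)^j\le1.$$
The induction hypothesis and the triangle inequality give $\sigma_j\le C_d(r/p)^{(d-j)/2}$ for $j\ge1$.

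By Hölder's inequality,
$$\sigma_0^2=\mathbb E[fg]\le\|f\|_\infty^{1/r}\|f\|_1^{1-1/r}\|g\|_r\le2\|g\|_r.$$
With (5), this yields $\sigma_0^2\le C_d\big((r/p)^{d/2}\sigma_0+(r/p)^d\big)$. Hence $\sigma_0^2\le C_d(r/p)^d$. ∎

### Proof of Lemma 3

All probabilities refer to the product law of $(x,y)$. Steps 1–4 prove part 1.

*Step 1: refining the protocol.* We build a finite tree that refines the protocol tree. A node consists of a nonempty rectangle $A\times B$ and a set $F$ of coordinates on which both inputs are constant in that rectangle. At the root, the rectangle is the whole space and $F=\emptyset$.

Call Alice's side *spread* if
$$\Pr[x_I=1\mid A]\le(16p)^{|I|}\quad\text{for all }I\subseteq[n]\setminus F.$$
Define the same notion for Bob using $q$.

If both sides are spread, execute the next bit of the protocol, or stop if there is none. If Alice's side is not spread, take an inclusion-maximal violating set $I$, which is nonempty, and ask whether $x_I=1$.

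* If the answer is no, restrict $A$ accordingly.
* If the answer is yes, restrict $A$ accordingly, reveal Bob's bits on $I$, and add $I$ to $F$.

Proceed symmetrically if Bob's side is not spread.

At every node at least one side is spread. Indeed, a protocol bit or a negative answer leaves the other, spread side unchanged. After a positive answer from Alice, maximality gives
$$\Pr[x_K=1\mid A,\ x_I=1]\le\frac{(16p)^{|I|+|K|}}{(16p)^{|I|}}$$
for every nonempty $K$ disjoint from $F\cup I$, so her side is spread. The same holds for Bob.

Every question shrinks the rectangle or enlarges $F$, so the process ends. At a leaf, both sides are spread and $\Pi$ is constant.

*Step 2: most leaves are large and fix few coordinates.* Let $\nu_A$ and $\nu_B$ be the probabilities of $A$ and $B$, conditional on their fixed values on $F$. Put
$$Z=2^{|F|}(\nu_A\nu_B)^{-1/2}.$$
A protocol bit with probabilities $\pi$ and $1-\pi$ multiplies $Z$ in expectation by $\sqrt\pi+\sqrt{1-\pi}\le\sqrt2$.

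Now consider a question to Alice, with $\pi=\Pr[x_I=1\mid A]$. A negative answer contributes $\sqrt{1-\pi}\le1-\pi/2$ to the expected multiplier.

A positive answer multiplies $\nu_A$ by $\pi/p^{|I|}\ge16^{|I|}$. Revealing Bob's pattern $z$ multiplies $\nu_B$ by $\Pr[z\mid B]/\Pr[z]$. This branch therefore contributes at most
$$\pi\,2^{|I|}\,4^{-|I|}\sum_z\sqrt{\Pr[z\mid B]\Pr[z]}\le\pi/2.$$
So questions do not increase $Z$ in expectation, and $\mathbb EZ\le2^{s/2}$ at the leaves.

Call a leaf *good* if $Z\le2^L$. The other leaves have total probability at most $N^{-3t}$. Since $|\sum_{|S|=t}\varphi_S\psi_S|\le N^{3t}$, they contribute at most $1$ to $|W_t|$. A good leaf has $|F|\le L$ and $\nu_A,\nu_B\ge2^{-2L}$.

*Step 3: the fixed coordinates.* Put
$$Y=\prod_{i\in F}\Big(1+\frac qL|\varphi_i\psi_i|\Big).$$
After a positive answer from Alice, each new factor is at most $1+1/L+y_i/(Lq)$. This uses $|\varphi_i|\le1/p\le1/q$ and $|\psi_i|\le1+y_i/q$.

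Before his bits are revealed, Bob's side is spread, and his input is conditionally independent of Alice's answer. Expanding the product therefore bounds the expected multiplier of $Y$ by $(1+17/L)^{|I|}$. The same bound holds for a positive answer from Bob, using $|\psi_i|\le1/q$ and $|\varphi_i|\le1+x_i/p$.

Thus $Ye^{-17|F|/L}$ is a supermartingale, and
$$\mathbb E[Y\,\mathbf 1_{\rm good}]\le e^{17}. \tag{6}$$

*Step 4: the free coordinates.* At a good leaf, apply Lemma 2 with $r=2L$ to $\mathbf 1_A/\nu_A$ and $\mathbf 1_B/\nu_B$, viewed as functions of the coordinates outside $F$. By Cauchy–Schwarz and $q\le p$,
$$\sum_{T\cap F=\emptyset,\ |T|=d}\big|\mathbb E[\varphi_T\mid A]\,\mathbb E[\psi_T\mid B]\big|\le C_d(L/q)^d.$$
The definition of $Y$ gives $\sum_{K\subseteq F,\,|K|=j}|\varphi_K\psi_K|\le(L/q)^jY$. Splitting each $S$ into $S\cap F$ and $S\setminus F$, we obtain
$$\Big|\mathbb E\Big[\sum_{|S|=t}\varphi_S\psi_S\ \Big|\ A\times B\Big]\Big|\le C_t(L/q)^t\,Y.$$
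Averaging over the leaves and using (6) proves part 1.

*Step 5: one-way protocols.* Refine Alice's side only, and never reveal Bob's bits. Step 2 holds with $\nu_B=1$. At a leaf $A$, the output depends only on $y$, which still has its original law. The contribution of a good leaf to $|W_t|$, divided by its probability, is thus at most
$$\sum_{j=0}^t\ \sum_{K\subseteq F,\,|K|=j}|\varphi_K|\ \mathbb E|\psi_K|\ \ \mathbb E\Big|\sum_{T\cap F=\emptyset,\ |T|=t-j}\mathbb E[\varphi_T\mid A]\,\psi_T\Big|.$$

There are at most $L^j$ sets $K$ of size $j$, and each has $|\varphi_K|\le p^{-j}$ and $\mathbb E|\psi_K|\le2^j$. The $\psi_T$ are orthogonal with $\mathbb E\psi_T^2\le q^{-|T|}$. So Lemma 2 bounds the last factor by $C_t(L/(pq))^{(t-j)/2}$. Summing over $j$ proves part 2. ∎

### Proof of Theorem 3

Put $\eta=\delta/100$ and $t=\lceil1/\delta\rceil+1$, and take $\mu_0,\mu_1$ from Lemma 1. Implied constants may depend on $\alpha$ and $\delta$. Set
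$$R=\lceil N^{(1+\alpha)/2}\rceil,\qquad\theta=\frac{1-\eta}{R\,\bar\mu_1}=O(1/R).$$
Let $k'=\lceil\sqrt N\rceil$ for part 1, and $k'=\lceil N^{(1+\alpha)/2-\delta}\rceil$ for part 2. Let $k=\lfloor N/k'\rfloor$. For large $N$,
$$2\le k\le k',\qquad N/2\le kk'\le N,\qquad\theta k'=O(N^{-\delta}).$$

*Step 1: two random tables.* For a cell $c=(c',c'')\in[k]\times[k']$, define
$$\Delta_c(u,v)=\Big(\mathbf 1[u=c']-\frac1k\Big)\Big(\mathbf 1[v=c'']-\frac1{k'}\Big).$$
This table has zero row and column sums, and its entries are at least $-1/k$. Its average over a uniform cell $c$ is zero.

Draw uniform cells $c_1,\dots,c_R$ and weights $\xi_1,\dots,\xi_R\in[0,1]$, all independently. Put
$$P=\frac1{kk'}+\theta\sum_{j=1}^R\xi_j\Delta_{c_j}.$$
We call $c_1,\dots,c_R$ the *planted* cells. In *case* $\sigma\in\{0,1\}$, every $\xi_j$ has law $\mu_\sigma$.

Each of the $N$ objects independently receives a pair of labels from $P$. The first labels define $U$ and the second labels define $V$. If $P$ has a negative entry, we use the uniform table instead.

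We need a concentration bound that also covers hybrids. Allow the $\xi_j$ to have any laws on $[0,1]$ with means at most $\bar\mu_1$. Let
$$w(u,v)=\theta\sum_j\xi_j\mathbf 1[c_j=(u,v)],$$
with row sums $w_{u\cdot}$, column sums $w_{\cdot v}$ and total $w_{\cdot\cdot}$. Then
$$P(u,v)=w(u,v)+\frac{1-kw_{u\cdot}-k'w_{\cdot v}+w_{\cdot\cdot}}{kk'}.$$

Each of $kw_{u\cdot}$, $k'w_{\cdot v}$ and $w_{\cdot\cdot}$ is a sum of independent terms in $[0,\theta k']$. They all have the same mean $\omega\le1-\eta$. By Bernstein's inequality and a union bound, all of them are within $\eta/8$ of $\omega$ with probability $1-e^{-\Omega(N^\delta)}$. On this event,
$$\frac{\eta}{2kk'}\le P(u,v)-w(u,v)\le\frac2{kk'}\qquad\text{for all }u,v. \tag{7}$$

*Step 2: the cases have different VI.* Fix a table for which this event holds. Its marginals are exactly uniform, and $H(U)+H(V)\le\ln(kk')\le\ln N$.

In case 1, $\omega=1-\eta$. So the fraction $\zeta$ of objects outside the planted cells has mean at most $2\eta$. Splitting the objects according to whether they lie in a planted cell gives
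$$H(U,V)\le\ln2+\ln R+\zeta\ln N.$$
Therefore $VI\le\alpha\ln N+O(1)+X$, where
$$X=2\zeta\ln N+(\ln k-H(U))+(\ln k'-H(V))\ge0.$$

Shannon entropy is at least collision entropy. By Jensen's inequality,
$$\mathbb E[\ln k-H(U)]\le\ln\Big(k\,\mathbb E\sum_i(a_i/N)^2\Big)\le\ln(1+k/N)\le\ln2,$$
and likewise for $V$. Hence $\mathbb EX\le4\eta\ln N+O(1)$. By Markov's inequality, with probability at least $0.96-o(1)$ we have both $VI\le(\alpha+\delta)\ln N$ and $H(U)+H(V)\ge(1-\delta)\ln N$.

In case 0, $\omega\le\eta$. By (7), the planted cells have total probability at most $9\eta/8+4R/N\le2\eta$, and every other cell has probability at most $4/N$. Given that an object lies in an unplanted cell, the expected size $m$ of that cell is at most $5$. The nonnegative variable
$$\ln N-H(U,V)=\frac1N\sum_o\ln m(o)$$
therefore has mean at most $2\eta\ln N+\ln5$.

Since $VI\ge2H(U,V)-\ln N$, Markov's inequality gives $VI\ge(1-\delta)\ln N$ with probability at least $0.96-o(1)$. The promise then holds, because $H(U)+H(V)\ge VI$.

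It follows that, for large $N$, the acceptance probabilities of a correct protocol in the two cases differ by at least $1/5$.

*Step 3: high derivatives are small.* Suppose the protocol has cost $s\le N^{\alpha/2-\delta}$ in part 1, or $s\le N^{\alpha-2\delta}$ in part 2. Let $\mathcal A(Q)$ be its acceptance probability when the labels are drawn from a table $Q$. This is a polynomial in the entries of $Q$.

Let $\Gamma$ be the applicable bound of Lemma 3, with $p=1/k$ and $q=1/k'$. In part 1, $\theta Lk'=O(N^{-\delta})$. In part 2, both $\theta Lk$ and $\theta\sqrt{Lkk'}$ are $O(N^{-\delta})$. So in either part,
$$\theta^t\,\Gamma=O(N^{-\delta t}). \tag{8}$$

Put $\kappa=\eta/4$. We claim that for every distribution $Q\ge\kappa/(kk')$ and every cell $c=(c',c'')$,
$$\frac1{t!}\left|\frac{d^t}{d\rho^t}\mathcal A(Q+\rho\Delta_c)\Big|_{\rho=0}\right|\le\kappa^{-t}\,\Gamma. \tag{9}$$

To prove this, write, for small $|\rho|$,
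$$Q+\rho\Delta_c=(1-\kappa)Q_0+\kappa\Big(\frac1{kk'}+\frac\rho\kappa\Delta_c\Big),$$
where $Q_0$ is a distribution that does not depend on $\rho$. Condition on the shared randomness, on which objects use $Q_0$, and on the labels of those objects. None of these has a law depending on $\rho$.

For each of the remaining $n\le N$ objects, let $x_i$ indicate that Alice's label is $c'$, and let $y_i$ indicate that Bob's label is $c''$. The pair $(x_i,y_i)$ has density $1+(\rho/\kappa)\varphi_i\psi_i$ with respect to independent bits of means $p$ and $q$. When a bit is zero, the corresponding label is uniform among the other labels, independently of everything else. Draw these substitute labels in advance and condition on them too.

What remains is a deterministic protocol on $(x,y)$ of the same type and cost. The coefficient of $\rho^t$ in its acceptance probability is $\kappa^{-t}W_t$. Lemma 3 and averaging prove (9).

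*Step 4: changing one weight at a time.* Pass from case 0 to case 1 by changing the laws of $\xi_1,\dots,\xi_R$ in turn. At step $j$, condition on all cells and weights other than the $j$-th. Let $P^-$ be the table with the $j$-th term omitted.

By (7), applied with $\xi_j=0$, we have $P^-\ge\eta/(2kk')$ except with probability $e^{-\Omega(N^\delta)}$. Suppose this holds. Since $\Delta_c\ge-1/k$ and $\theta k'\to0$,
$$P^-+z\theta\Delta_c\ge\frac\kappa{kk'}\qquad\text{for all }z\in[0,1]\text{ and all cells }c.$$

Define $G(z)=\mathbb E_c\,\mathcal A(P^-+z\theta\Delta_c)$, with $c$ uniform. The conditional acceptance probabilities before and after step $j$ are $\int G\,d\mu_0$ and $\int G\,d\mu_1$. We compare them using the Taylor expansion of $G$ at zero.

* The constant terms agree.
* The linear term vanishes, because a directional derivative is linear in the direction and $\mathbb E_c\Delta_c=0$.
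* The terms of orders $2,\dots,t-1$ have equal integrals, by Lemma 1.
* The remainder is $O(N^{-\delta t})$ uniformly on $[0,1]$. This follows from (8) and from (9), applied at the tables $P^-+z\theta\Delta_c$.

Summing over the $R$ steps, the acceptance probabilities in the two cases differ by at most
$$R\big(O(N^{-\delta t})+e^{-\Omega(N^\delta)}\big)=o(1),$$
since $R\le N$ and $\delta t>1$. This contradicts Step 2. ∎

### Proof of Theorem 4

The upper bounds are Theorem 2. For the lower bounds, take any $0<\alpha<1/D$ and any admissible $\delta$ small enough that $\alpha+\delta<(1-\delta)/D$. For large $N$, a $(D,\varepsilon)$-estimate separates the two cases of Theorem 3. Let $\delta\to0$ and then $\alpha\to1/D$. ∎

### Proof of Corollary 1

The parties can send $H(U)$ and $H(V)$ to precision $1/N$ with $O(\log N)$ bits. Since $VI=H(U)+H(V)-2MI$, an additive error in $MI$ corresponds to twice that error in VI.

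For the lower bound in part 2, an error of $2\lambda\ln N+o(1)$ in VI separates the cases of Theorem 3 whenever $\alpha<1-4\lambda$ and $\delta$ is small.

For the upper bound, take any fixed $D$ with $1\le D<1/(1-4\lambda)$. Since $VI\le\ln N$, a $(D,\varepsilon)$-estimate confines VI to an interval of length $(1-1/D)\ln N+2\varepsilon$. For large $N$, the midpoint of this interval gives the required accuracy. Let $D$ tend to $1/(1-4\lambda)$.

The upper bound in part 1 is Theorem 2 with $D=1$. The lower bound follows from part 2 as $\lambda\to0$.

For part 3, use $NMI=1-VI/(H(U)+H(V))$. Under the promise of Theorem 3, this is at least $1-(\alpha+\delta)/(1-\delta)$ in one case and at most $\delta$ in the other. The gap exceeds $2\lambda$ when $\alpha<1-2\lambda$ and $\delta$ is small. ∎

### Proof of Corollary 2

*Lower bound.* Let $U,V$ partition $N=k^2$ objects into at most $k$ clusters each. By drawing shared random objects, the parties generate any number of independent samples without communication. The sampled distribution has mutual information $MI(U,V)$. An estimator therefore solves the problem in part 1 of Theorem 3 with $O(\log k)$ further bits. Let $\alpha\to1$ and $\delta\to0$.

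*Upper bound.* With $N=k^3$ samples, the empirical table has expected $\ell_1$ error at most $k^{-1/2}$. By continuity of entropy, its mutual information is within $O(k^{-1/2}\log k)$ of the true value with probability $0.99$.

For the empirical partitions,
$$\mathbb E_o\,e^{\ell/2}\le\frac1N\sum_{i,j}\sqrt{a_ib_j}\le k.$$
With $\eta=\varepsilon/3$ and $\tau=2\ln(2k/\eta)$, this gives $\mathbb E(\ell-\tau)_+\le2\,\mathbb Ee^{(\ell-\tau)/2}\le\eta$. The interactive protocol of Theorem 2, run with this $\tau$, estimates VI within $\varepsilon$ using $O(k\log^4k)$ bits. This determines the empirical mutual information within $\varepsilon/2+o(1)$. ∎
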